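# Co-Selection of Features and Instances Can Take Superpolynomial Time on Pure Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Carbonell look for a rare category by choosing $m$ examples and $d_r$ features of minimum variance. They give two search procedures, the alternating method PALM and a swap heuristic. We show that neither admits a polynomial convergence bound valid for all initializations, even when the data are independent standard Gaussians. Suppose that $m^{1+\delta}\le d_r\le m^{3/2-\delta}$, and that there are $n\ge m^3$ examples and $d\ge4d_r$ features, both polynomial in $m$. With high probability, each procedure has a data-dependent start from which it takes $2^{m^{\Omega(\delta)}}$ steps. For the swap heuristic this holds under every pivot rule. For PALM it holds with exact subproblem solutions, zero initial multipliers and a sufficiently large initial penalty. Almost every initial set of examples is within $o(m)$ swaps of such a start. Both bounds follow from a universality theorem: on pure noise, the objective contains a copy of any prescribed small quadratic landscape, to exponential precision.

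## 1 Introduction

Unsupervised rare category analysis seeks a small group of unlabeled examples that agree on an unknown set of features. He and Carbonell [10] pose this task as a variance minimization problem and solve it with the Partial Augmented Lagrangian Method (PALM). They bound the cost of one iteration and observe convergence after about 20 iterations. The natural next step would be to prove a polynomial bound on the number of iterations.

Such bounds often fail on specially constructed inputs, but randomness tends to restore them. After perturbation, $k$-means [4] and local search for Max-Cut on complete graphs [3] converge in polynomial time from every start. We show that co-selection behaves differently, even when the input is nothing but noise.

The reason is that the choice of examples carries enough entropy to program the objective. Most of the selected examples serve as *anchors*. They lock in a set of features, which in turn keeps the anchors selected. The locked features determine the interactions among a few undecided examples. There are so many possible anchor sets that one of them produces whatever interactions we prescribe, including those of a binary counter.

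This paper makes three contributions.

**Universality.** For polynomially related parameters with $n\ge m^3$, $d\ge 4d_r$ and $m^{1+\delta}\le d_r\le m^{3/2-\delta}$, Gaussian noise contains any prescribed quadratic landscape on $m^{\Omega(\delta)}$ bits whose coefficients are at most exponentially large (Theorem 3.1).

**Lower Bounds.** In this range, PALM with exact subproblems, zero initial multipliers and a large initial penalty takes $2^{m^{\Omega(\delta)}}$ iterations from some start. So does the swap heuristic of [10], under every pivot rule (Theorem 4.1). No complexity assumption is used.

**Robustness.** Slow starts lie close to almost every start. If $d\ge m^3$, slow starts also exist after a genuine rare category is inserted (Corollary 5.1).

Section 2 reviews earlier work. Section 3 states the universality theorem, and Section 4 derives the lower bounds. Section 5 discusses their scope, and Section 6 concludes. The main proof is in the appendix.

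## 2 Related Work

**Worst-Case Lower Bounds.** Exponentially long runs are known for quadratic local search [15], for $k$-means [16] and for the Hartigan–Wong method [13]. Our two counters are variants of standard constructions of this kind. Those results design the input, whereas we find the counter inside a random input.

**Local Search on Random Inputs.** In contrast to the upper bounds [3, 4], Michel and Scott [14] prove a lower bound of $2^{\Omega(\sqrt n)}$ for 3-FLIP on Max-Cut with random weights. This is the closest earlier result, and we take from it the idea of tuning gains by random subset sums [12]. They allow a random start, but they design a sparse graph and choose the improving moves. They leave dense graphs and specific pivot rules open. For the co-selection objective, we obtain a lower bound on a dense i.i.d. input and for every pivot rule, and we choose only the start.

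**Submatrices of Gaussian Matrices.** Local optima and alternating search for the largest-average submatrix are studied in [6, 9]. That objective is linear in the chosen rows. Variance also couples the rows to one another, and our construction depends on this coupling.

**Quiet Planting.** We plant a structure and show that the law of the input barely changes. This method comes from random constraint satisfaction [1, 11], and the second moment calculation is of the kind used for submatrix detection [8]. The new ingredient is Lemma A.1, which plants an arbitrary rare event concerning the sums and sums of squares of all the features.

## 3 Optimization Framework

### 3.1 Notation

The data form a matrix $X=(x_{if})$ with $n$ examples as rows and $d$ features as columns. Let $p$ be the minority prior, let $m=np$, and write $s=d_r$ for the number of selected features. A *swap* replaces one member of a set of examples by a nonmember. Logarithms are natural. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $m\to\infty$.

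### 3.2 Objective Function

Problem 1 of [10] minimizes
$$F(a,b)=\frac1m\sum_{i,i'}a_ia_{i'}\sum_f b_f(x_{if}-x_{i'f})^2$$
over indicator vectors $a$ of $m$-sets $A$ and $b$ of $s$-sets $S$. Problem 2 of [10] fixes $b$ and relaxes $a$ to the polytope $\{a\in[0,1]^n:\sum_i a_i=m\}$. On indicator vectors $F=2\Phi$, where
$$\Phi(A,S)=\sum_{f\in S}V_f(A),\qquad V_f(A)=\sum_{i\in A}x_{if}^2-\frac1{|A|}\Big(\sum_{i\in A}x_{if}\Big)^2 .$$

### 3.3 Universality

A *landscape* is a function
$$H(u,v)=Q(u)+\sum_{j=1}^Jv_j\ell_j(u),\qquad u\in\{\pm1\}^K,\ v\in\{\pm1\}^J,$$
where $Q$ is a quadratic polynomial and each $\ell_j$ is affine. We allow $J=0$.

A *copy* of $H$ in $X$ consists of distinct $m$-sets $A(u)$ and distinct $s$-sets $S(v)$. These sets use at most $2m$ examples and $2s$ features in total, and satisfy the following.

- **(C1)** There are $c$ and $\eta>0$ with $|\Phi(A(u),S(v))-c-\eta H(u,v)|\le\eta/10$ for all $u,v$.
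- **(C2)** If the $m$-set $A'$ is none of the sets $A(u)$, then $\Phi(A',S(v))>\Phi(A(u),S(v))$ for all $u,v$.
- **(C3)** If $|\ell_j(u)|\ge1/2$ for all $j$, then the unique $s$-set minimizing $\Phi(A(u),\cdot)$ is $S(v)$ with $v_j=-\operatorname{sign}\ell_j(u)$.
- **(C4)** If $J=0$, then $A(u)$ and $A(u')$ differ by one swap exactly when $u$ and $u'$ differ in one bit.

**Theorem 3.1.** *Fix $0<\delta\le1/4$ and $C\ge3$, and put $K=\lfloor m^{\delta/250}\rfloor$. Suppose that*

1. *the entries of $X$ are independent $N(0,1)$ variables;*
2. *$m^3\le n\le m^C$;*
3. *$m^{1+\delta}\le s\le m^{3/2-\delta}$ and $4s\le d\le m^C$;*
4. *a landscape $H$ and a point $u^0\in\{\pm1\}^K$ are fixed in advance, with $J\le K$ and all coefficients at most $e^{K^2}$ in absolute value.*

*Then w.h.p. $X$ contains a copy of $H$. Moreover, w.h.p. all but an $o(1)$ fraction of the $m$-sets are within $m^{1-\delta/10}$ swaps of the set $A(u^0)$ of some copy.*

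**Proof.** See the appendix. ∎

Condition 2 says that the class is rare. The lower bound on $s$ in condition 3 lets the selected features hold the anchors in place. The upper bound lets some anchor set open a gap between the variances of the selected and the unselected features.

## 4 Lower Bounds for the Search Procedures

We first recall the two procedures of [10].

**PALM.** Write the constraints of Problem 2 as $c_1(a)=\sum_i a_i-m=0$ and $c_i(a)\ge0$ for $2\le i\le 2n+1$, the latter functions being the $a_k$ and $1-a_k$. Given multipliers $\lambda$ and a penalty $\sigma$, put $\hat c_1=c_1$ and $\hat c_i=\min(c_i,\lambda_i/\sigma)$ for $i>1$. An iteration of Algorithm 1 of [10] has three parts.

1. Set $a$ to a minimizer over $\mathbb R^n$ of $F(a,b)-\langle\lambda,\hat c(a)\rangle+\frac\sigma2\|\hat c(a)\|^2$.
2. If $\|\hat c(a)\|_\infty$ is at most half the stored residual, store it as the new residual and subtract $\sigma\hat c(a)$ from $\lambda$. Otherwise double $\sigma$.
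3. Let $b$ select the $s$ features with the smallest scores $\sum_{i,i'}a_ia_{i'}(x_{if}-x_{i'f})^2$.

We take the minimization in part 1 to be exact, as in the displayed algorithm.

**Binary.** This heuristic interleaves improving swaps with the same feature update, until neither helps. We allow any order of these operations.

A *start at $A$* means that $a$ indicates $A$ and $b$ indicates the best feature set for $A$.

**Theorem 4.1.** *Assume conditions 1–3 of Theorem 3.1, and let $T=\lceil2^{m^{\delta/300}}\rceil$. W.h.p. both of the following hold.*

1. *There is a start from which PALM, with exact minimization, zero initial multipliers and any sufficiently large initial penalty (depending on $X$), changes $b$ in each of its first $T$ iterations.*
2. *There is a start from which every complete run of Binary makes at least $T$ swaps.*

*In each case, all but an $o(1)$ fraction of the $m$-sets are within $m^{1-\delta/10}$ swaps of such a start.*

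We prove the two parts by applying Theorem 3.1 to two counters. The last assertion then follows from the last assertion of that theorem. We write the counters in $0/1$ variables, since passing to $\pm1$ variables does not increase the sum of the absolute coefficients. Hamming distance is denoted by $\operatorname{dist}$.

### 4.1 Proof for PALM

Let $J=\lfloor K/6\rfloor$. Split $u$ into six words $t,t',g,g',h,h'$ of $J$ bits each, and some unused bits. Let $\operatorname{val}(t)=\sum_j2^{j-1}t_j$ and $t_{J+1}=t'_{J+1}=0$. Define
$$\begin{aligned}\Pi(u)={}&(\operatorname{val}(t')-\operatorname{val}(t)-1)^2+\sum_j(t_j+t_{j+1}-g_j-2h_j)^2\\&+\sum_j(t'_j+t'_{j+1}-g'_j-2h'_j)^2+(\text{sum of the unused bits}).\end{aligned}$$
This function has exactly one zero $u^i$ for each $i=\operatorname{val}(t)\in\{0,\dots,2^J-2\}$. At $u^i$, the words $g$ and $g'$ are the Gray codes $v^i$ and $v^{i+1}$ of $i$ and $i+1$, which differ in one bit. With $R=2^{J+3}$, put
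$$H(u,v)=R^2\Pi(u)+R\big(\operatorname{dist}(v,g)+\operatorname{dist}(v,g')\big)+\operatorname{dist}(v,g')-2\operatorname{val}(t).$$
This is an integer-valued landscape with coefficients of size $2^{O(K)}$.

At $v=v^i$, the points $u^i$ and $u^{i-1}$ have values $R+1-2i$ and $R+2-2i$. Every other $u$ has value at least $2R-2^{J+1}$. Hence $u^i$ is the unique minimizer. At $u=u^i$, the unique minimizer is $v^{i+1}$, and $|\ell_j(u^i)|\ge1/2$ for all $j$.

Take a copy of $H$. By (C1)–(C3), exact alternation follows the sequence
$$A(u^0),\ S(v^1),\ A(u^1),\ S(v^2),\ \dots,\ S(v^{2^J-1}),$$
with a unique minimizer at every step. For large $m$ we have $2^J-2\ge T$.

It remains to show that PALM follows this sequence. On the hyperplane $\sum_i a_i=m$, the function $F(\cdot,b)$ is linear minus a sum of squares, so it is concave. Its unique best vertex $a^*$ is therefore the unique solution of Problem 2. Put $\omega=\lambda/\sigma$. Up to a constant, part 1 minimizes
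$$F(a,b)+\frac\sigma2\Psi_\omega(a),\qquad \Psi_\omega=(c_1-\omega_1)^2+\sum_{i>1}(\omega_i-c_i)_+^2 .$$

As $\sigma\to\infty$ and $\omega\to0$, all minimizers tend to $a^*$. Indeed, $(p,\dots,p)$ satisfies every inequality strictly, so $\Psi_\omega$ has zeros tending to $a^*$. The minimum is thus at most $F(a^*,b)+o(1)$. Since $\Psi_\omega$ grows quadratically, minimizers exist and stay bounded. Their limit points are then feasible and optimal.

The scores are continuous in $a$, and only finitely many $b$ occur. So there are $\sigma^*,\omega^*>0$ such that PALM selects the next feature set of the sequence whenever $\sigma\ge\sigma^*$ and $\|\omega\|_\infty\le\omega^*$.

The penalty never decreases, and doubling it halves $\omega$. A multiplier update changes $\omega$ by $-\hat c(a)$, and each such change has at most half the norm of the previous one. Thus $\|\omega\|_\infty$ never exceeds twice the first change. That change is computed with $\omega=0$, so it tends to zero as the initial penalty grows. This proves part 1. ∎

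### 4.2 Proof for Binary

We construct integer quadratic polynomials $H_k$ on $\{0,1\}^{4k+1}$ with two properties. First, every maximal path of improving bit flips from $\mathbf 0$ ends at $\mathbf 1$ and has length at least $2^k$. Second, at every point of such a path, every flip changes $H_k$.

Start with $H_0(u)=-u_1$. Given $H_k$, put $N=4k+1$ and $R=1+\max H_k-\min H_k$. Define the affine functions
$$\phi_0=0,\quad \phi_1=2\operatorname{dist}(u,\mathbf 1)-1,\quad \phi_2=2\operatorname{dist}(u,\mathbf 0)-2N-2,$$
$$\phi_3=\phi_2+2\operatorname{dist}(u,\mathbf 0)-1,\quad \phi_4=-2N-4,$$
and set
$$H_{k+1}(u,z)=H_k(u)+R\sum_{t=1}^4z_t(\phi_t-\phi_{t-1})+R(4N+2)\sum_{t=2}^4z_t(1-z_{t-1}).$$

Since $|\phi_t-\phi_{t-1}|\le4N+1$, any flip that leaves the patterns $z=1^t0^{4-t}$ increases the value. In phase $t$, meaning $z=1^t0^{4-t}$, the value is $H_k+R\phi_t$. The improving flips are as follows.

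- In phase 0, $u$ descends along $H_k$. Advancing is improving only at $u=\mathbf 1$.
- In phase 1, the only improving flip advances the phase.
- In phase 2, $u$ moves toward $\mathbf 0$. Advancing is improving only at $u=\mathbf 0$.
- In phase 3, the only improving flip advances the phase.
- In phase 4, $u$ descends along $H_k$ a second time.

At every point reached, returning to the previous phase increases the value, and there are no ties. Both properties therefore pass to $H_{k+1}$. The sum of the absolute coefficients grows by a factor $O(N)$ at each level, so it is $2^{O(k\log k)}$.

Let $H$ be $H_k$ with $k=\lfloor(K-1)/4\rfloor$, plus the sum of the unused bits. Take a copy of $H$ with $J=0$, and start at $A(\mathbf 0)$. By (C3), the feature set never changes. By (C1), (C2) and (C4), the improving swaps are exactly the improving flips of $H$. Every complete run thus makes at least $2^k\ge T$ swaps. ∎

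## 5 Discussion

### 5.1 Data with a Genuine Rare Category

The slow runs do not depend on the absence of a class to find.

**Corollary 5.1.** *Assume conditions 1–3 and $d\ge m^3$. Fix $m$ examples and $s$ features in advance, and overwrite their common entries by arbitrary values, for example a single constant. W.h.p. the resulting data have starts as in parts 1 and 2 of Theorem 4.1.*

**Proof.** The law of $X$ is invariant under permutations of rows and columns, so we may choose the overwritten examples and features uniformly at random. With probability at least $1-2m^2/n-2s^2/d=1-o(1)$, they avoid the examples and features of a given copy. Properties (C1)–(C4) involve only entries in a row or a column of the copy, so they are preserved. ∎

### 5.2 Scope of the Lower Bounds

Pure noise is a Gaussian perturbation of the zero matrix, and rescaling preserves copies. Theorem 4.1 therefore also rules out polynomial smoothed bounds at every noise level.

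The slow starts depend on the data. We show that they are close to a random start, and not that a random start is itself slow. The result for PALM does not cover the gradient descent routine that the experiments of [10] use for part 1. The improvements along our runs are exponentially small, so the bounds concern exact convergence. The exponent $\delta/300$ is not optimized, and the results make no prediction for data sets of practical size.

## 6 Conclusion

In the parameter range of Theorem 3.1, the co-selection objective on Gaussian noise contains arbitrary small quadratic landscapes. Hence the iteration counts of exact PALM and of the swap heuristic cannot be bounded by a polynomial uniformly over starts, even on typical random data. Two questions remain open: (1) whether these procedures converge in polynomial time from a uniformly random start; (2) whether slow starts exist when $d_r\le m$ or $d_r\ge m^{3/2}$.

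## Appendix

We construct a law on matrices that contains a copy of $H$ w.h.p. and is within $o(1)$ of the Gaussian law in total variation. This requires two lemmas and one published theorem.

### A.1 Tools

For $z\in\mathbb R^r$, let $\mathsf T(z)=(\sum_i z_i,\ \sum_i z_i^2-r)$. Let $\mathcal B_r=[-\sqrt r\log r,\sqrt r\log r]^2$.

**Lemma A.1.** *Let $N\ge r^3/2$ and $D\le r^{O(1)}$. Suppose that the values of $\mathsf T$ on the columns of an $r\times D$ standard Gaussian matrix lie in $E\subseteq\mathcal B_r^D$ with probability $\mu\ge\exp(-r/\log^4r)$. Form an $N\times D$ matrix by choosing $r$ rows uniformly, drawing them conditioned on $E$, and drawing the others as standard Gaussians. Its law is within $O(r^{-1/2})$ of the standard Gaussian law in total variation.*

**Proof.** The likelihood ratio $Y$ is the average of $\mathbf 1[A\text{ satisfies }E]/\mu$ over all $r$-sets $A$. Let $\mu^2R_j$ be the Gaussian probability that two $r$-sets with $j$ common rows both satisfy $E$. Then $R_0=1$. Two random $r$-sets share $j$ rows with probability at most $(r^2/N)^j\le(2/r)^j$.

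It suffices to prove $R_j\le2e^j$, because then $\mathbb EY^2=1+O(1/r)$. For $j\ge r/\log^4r$ this follows from $R_j\le1/\mu$. Assume from now on that $1\le j<r/\log^4r$.

*One column.* On $\rho$ rows, $\mathsf T$ has density $p_\rho$ given by
$$\log p_\rho(t)=\tfrac{\rho-3}2\log y-\tfrac{\rho+t_2}2-\tfrac12\log(2\pi\rho)-\tfrac{\rho-1}2\log2-\log\Gamma(\tfrac{\rho-1}2),$$
where $y=\rho+t_2-t_1^2/\rho>0$. This density is log-concave in $t$. Let $t\in\mathcal B_r$ and let $\rho\in[r/2,r]$ be real. Then $y/\rho=1+O(\log r/\sqrt r)$. Differentiating, and using $(\log\Gamma)'(x)=\log x+O(1/x)$, gives
$$\|\nabla_t\log p_\rho\|=O\Big(\frac{\log r}{\sqrt r}\Big),\qquad \partial_\rho\log p_\rho=\frac12\Big(\log\frac y\rho+\frac\rho y-1\Big)+O\Big(\frac{\log^2r}r\Big)=O\Big(\frac{\log^2r}r\Big).$$

Let $\mathsf T_j$ be the statistic of the common rows, and put $Z_t=p_{r-j}(t-\mathsf T_j)/p_r(t)$. Then $\mathbb EZ_t=1$, and log-concavity gives
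$$Z_t\le\frac{p_{r-j}(t)}{p_r(t)}\exp\big(-\langle\nabla\log p_{r-j}(t),\mathsf T_j\rangle\big).$$
As $\mathsf T_j$ is a sum of $j$ independent centered subexponential vectors, $\mathbb EZ_t^2\le1+\beta$ with $\beta=O(j\log^2r/r)<1/2$.

The statistics $\mathsf T,\mathsf T'$ of the two $r$-sets have joint density $\mathbb E[Z_tZ_{t'}]$ relative to the product of their marginals. By Cauchy–Schwarz, this is within $\beta$ of $1$ on $\mathcal B_r\times\mathcal B_r$.

*A hypercontractive inequality.* Let $f,g\ge0$ vanish outside $\mathcal B_r$ and have mean one under $p_r$. Let $\chi$ be the indicator of $\mathcal B_r$, and let $\kappa=1-\mathbb E\chi=e^{-\Omega(\log^2r)}$. Writing $[f,g]=\mathbb Ef(\mathsf T)g(\mathsf T')$, we have
$$[f,g]=[f-\chi,g-\chi]+[f,\chi]+[\chi,g]-[\chi,\chi]\le1+3\kappa+\beta\|f-1\|_1\|g-1\|_1 .$$
Put $q=1/(1-\beta)$. The inequalities of Jensen and Pinsker give
$$\log\|f\|_q\ge\beta\,\mathbb E[f\log f]\ge\beta\|f-1\|_1^2/2,$$
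and likewise for $g$. Hence $[f,g]\le(1+3\kappa)\|f\|_q\|g\|_q$. By homogeneity, this holds without the normalization of the means.

Now apply the inequality to one column at a time, as in the usual tensorization argument [2]. For the indicator of $E$ it gives $\mu^2R_j\le(1+3\kappa)^D\mu^{2(1-\beta)}$. Thus $R_j\le2\exp(O(j/\log^2r))\le2e^j$. ∎

The next lemma is a standard kind of random subset sum estimate; compare [5, 12].

**Lemma A.2.** *Let $D\le U$, $M=U^7$ and $h\in\mathbb R^D$ with $\|h\|^2\le U$. Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors in $\mathbb R^D$. With probability $1-O(1/U)$, some $\theta\in\{\pm1\}^M$ satisfies $\|M^{-1/2}\sum_g\theta_g\xi_g-h\|_\infty\le e^{-U}$.*

**Proof.** Points of the target box have squared norm at most $2U$. Each $\theta$ therefore succeeds with the same probability $\mu\ge e^{-2U^2}$.

The sums for $\theta$ and $\theta'$ have correlation $\rho=\langle\theta,\theta'\rangle/M$. If $|\rho|\le U^{-2}$, their joint density on the box exceeds the product density by a factor of at most $\exp(D\rho^2+4|\rho|U)=1+O(1/U)$. By Hoeffding's inequality, the other pairs form a fraction at most $2e^{-U^3/2}$, and each succeeds jointly with probability at most $\mu$. The number of successes thus has variance $O(1/U)$ times its squared mean. Chebyshev's inequality finishes the proof. ∎

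**Theorem A.3** ([7, Theorem 4]). *Let $Z$ be an $N\times L$ standard Gaussian matrix with $L/N^3\to\infty$. Then $ZZ^\top$ is within $o(1)$ in total variation of $L\,\mathrm{Id}+\sqrt L\,\Xi$. Here $\Xi$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.*

### A.2 Proof of Theorem 3.1

Note that $K^{250}\le m^\delta$ and $K^{1000}\le m$, while $K$ exceeds every fixed power of $\Lambda=\log m$. Set $B=K^6$ if $J>0$ and $B=1$ if $J=0$. Put
$$w=2KB,\qquad r=m-KB,\qquad s_0=s-J,$$
$$\eta=e^{-K^3},\qquad\varepsilon=e^{-K^4},\qquad\Delta=K^8\sqrt s,\qquad G=(w+1)\Lambda^2 .$$
Designate $2J$ *active* features, indexed by $(j,y)$ with $j\le J$ and $y=\pm1$. The other $d_0=d-2J$ features are *ordinary*.

**Step 1: planting the blocks.** Reserve $2K$ disjoint pools of $B^3$ rows, indexed by $(k,z)$ with $k\le K$ and $z=\pm1$. Write $\ell_j(u)=\sum_k\ell_{jk}(u_k)$. In pool $(k,z)$, plant a block $W_{k,z}$ of $B$ rows such that, on every active feature $f=(j,y)$,
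$$\Big|\sum_{i\in W_{k,z}}x_{if}\Big|\le\varepsilon,\qquad\Big|\sum_{i\in W_{k,z}}x_{if}^2-B-\eta y\,\ell_{jk}(z)\Big|\le\varepsilon. \tag{1}$$

If $J=0$, there is no condition. Otherwise $p_B=\Omega(1/B)$ on $[-1,1]^2$, so the event has probability $e^{-O(K^5)}$. By Lemma A.1, the $2K$ plantings together change the law by $O(K^{-2})$.

Let $W$ be the union of the blocks. Its ordinary entries remain independent standard Gaussians.

**Step 2: many feature sets give the desired interactions.** For $I\subseteq W$, let $\nu_k(I)=|I\cap W_{k,1}|-|I\cap W_{k,-1}|$, and define
$$q(I)=-\frac{w^2}4\sum_k\nu_k(I)^2+\eta\,Q(\nu(I)/B).$$
Up to a constant, $q(I)=\sum_{i\in I}\alpha_i+\sum_{\{i,i'\}\subseteq I}\alpha_{ii'}$, where all coefficients have absolute value at most $w^2$. Define a symmetric matrix $\Gamma^*$ indexed by $\{0\}\cup W$ by
$$\Gamma^*_{00}=s_0,\qquad\Gamma^*_{0i}=0,\qquad\Gamma^*_{ii}=s_0-\Delta+\frac{\alpha_i}{1-1/m},\qquad\Gamma^*_{ii'}=-\frac m2\alpha_{ii'} .$$

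Let $\zeta=(\zeta_f)$ be an independent standard Gaussian row on the ordinary features, and give it the index $0$. For an $s_0$-set $S_0$ of ordinary features, let $\Gamma$ be the Gram matrix of the rows $\{0\}\cup W$ restricted to $S_0$. Call $(\zeta,S_0)$ *tuned* if $\|\zeta\|_\infty\le\Lambda/2$ and $\Gamma$ is entrywise within $\varepsilon$ of $\Gamma^*$.

*Claim. W.h.p. the entries of $W$ are such that $(\zeta,S_0)$ is tuned with conditional probability at least $\exp(-m/K^{150})$, when $S_0$ is uniform and independent of $\zeta$.*

To prove the claim, put $U=K^{24}$, $M=U^7$, $L=\lfloor s/(2M)\rfloor$ and $P=s_0-ML\in[s/3,s]$. Use a uniformly random ordering of the ordinary features to form $P$ pairs and $2M$ groups of size $L$, all disjoint. Index the groups by $(g,\pm1)$. The set $S_0$ will contain one feature of each pair, together with the groups $(g,\theta_g)$ for some $\theta\in\{\pm1\}^M$.

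First choose from the pairs independently, with a slight bias. For each $\{i,i'\}\subseteq W$, with probability $2|\Gamma^*_{ii'}|/P$, take the feature with the larger value of $\operatorname{sign}(\Gamma^*_{ii'})x_{if}x_{i'f}$. These alternatives have total probability $\gamma\le2mw^4/s<1$. With the remaining probability, toss a fair coin.

For independent standard Gaussians, $z_1z_2-z_3z_4$ has density $e^{-|x|}/2$, so $\mathbb E\max(z_1z_2,z_3z_4)=1/2$. By sign symmetry, the rule for $\{i,i'\}$ changes no second moment other than that of $x_{if}x_{i'f}$. The Gram matrix of the chosen features therefore has mean $P$ on the diagonal and mean $\Gamma^*$ off the diagonal. Each entry has variance $O(s)$.

Next stack the $2M$ groups into one $2M(w+1)\times L$ matrix. Since $L/(Mw)^3=\Omega(s/K^{693})\to\infty$, Theorem A.3 applies. At a cost of $o(1)$ in probability, we may replace the Gram matrices of the groups by independent matrices $L\,\mathrm{Id}+\sqrt L\,\Xi^{g,\pm}$. Then
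$$\Gamma-\Gamma^*=\sqrt L\sum_g\theta_g\frac{\Xi^{g,+}-\Xi^{g,-}}2+\Theta .$$
Here $\Theta$ does not depend on $\theta$, and it is independent of the differences $\Xi^{g,+}-\Xi^{g,-}$. Its diagonal entries have second moment $O(\Delta^2)$, and its other entries have second moment $O(s)$.

Divide each entry on or above the diagonal by the standard deviation of the first term, which is of order $\sqrt s$. The rescaled $\Theta$ has expected squared norm $O(wK^{16}+w^2)=o(U)$. By Markov's inequality and Lemma A.2, w.h.p. some $\theta$ makes $(\zeta,S_0)$ tuned. Hence, w.h.p. over the entries of $W$, this event has conditional probability at least $1/2$. Fix such entries.

Finally we remove the bias. Given $\zeta$ and the ordering, each choice from a pair has probability within $\gamma/2$ of $1/2$. The relative entropy of the biased experiment with respect to the fair one is thus at most $P\gamma^2=O(m/K^{194})$. By the data processing inequality, an event of biased probability at least $1/2$ has fair probability at least $\frac14e^{-2P\gamma^2}$. Choosing $\theta$ uniformly loses a further factor of at most $2^M$. With fair choices and uniform $\theta$, the set $S_0$ is uniform and independent of $\zeta$. This proves the claim.

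**Step 3: planting the anchors.** For an $r$-set $A_0$ outside the reserved pools, put
$$\zeta_f=r^{-1/2}\sum_{i\in A_0}x_{if},\qquad V^0_f=V_f(A_0).$$
Under the Gaussian law these are all independent, with laws $N(0,1)$ and $\chi^2_{r-1}$. Choose $\tau$ so that $\Pr[V_f^0\le\tau]=s_0/d_0$. This ratio lies in $[m^{-C},1/4]$, so for large $m$
$$r-O(\sqrt{m\log m})\le\tau\le r-\sqrt r/2 .$$

Let $E$ be the event that all of the following hold.

- Every ordinary feature has $|V^0_f-r|\le\Lambda\sqrt r/2$. Exactly $s_0$ of them, forming a set $S_0$, have $V^0_f\le\tau$. The rest have $V^0_f>\tau+4G$.
- The pair $(\zeta,S_0)$ is tuned.
- Every active feature has $|\zeta_f|\le\varepsilon$ and $|V^0_f-\tau-2G|\le\varepsilon$.

Given $W$, this event depends only on the column statistics $\mathsf T$ of $A_0$, and it places them in $\mathcal B_r$.

On the range $|V-r|\le\Lambda\sqrt r/2$, the logarithm of the $\chi^2_{r-1}$ density has derivative $O(\Lambda/\sqrt m)$. Comparing with the interval $[\tau-\sqrt m/\Lambda,\tau]$ gives
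$$\Pr[\tau<V_f^0\le\tau+4G]=O(G\Lambda/\sqrt m)\cdot s_0/d_0 .$$
The complement of the range has probability $e^{-\Omega(\Lambda^2)}$. Also, $s_0$ is the mode of the binomial number of ordinary features below $\tau$. The first item therefore has probability at least
$$\frac1{2(d+1)}\exp\big(-O(sG\Lambda/\sqrt m)\big)\ge\exp(-m/K^{200}).$$

Given the first item, $S_0$ is uniform and independent of $\zeta$, so the claim bounds the probability of the second. The derivative bound also shows that the density is at least $e^{-O(\Lambda^2)}$ on the range. The third item, which is independent of the other two, thus has probability $e^{-O(K^5)}$. Altogether,
$$\Pr[E\mid W]\ge\exp(-m/K^{100})$$
whenever $W$ satisfies the claim.

In that case, plant $A_0$ conditioned on $E$ among the $N=n-2KB^3$ unreserved rows. Otherwise choose $A_0$ uniformly among them, without conditioning. By Lemma A.1, the resulting *planted law* is within $o(1)$ of the Gaussian law. Define
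$$A(u)=A_0\cup\bigcup_kW_{k,u_k},\qquad S(v)=S_0\cup\{(j,v_j):j\le J\}.$$

**Step 4: these sets form a copy w.h.p.** The size requirements and (C4) are immediate. Call an $m$-set *anchored* if it equals $A_0\cup I$ for some $I\subseteq W$. Call the rows outside $A_0\cup W$ *outsiders*.

Given $W$ and the anchor statistics, the anchor columns are independent. Column $f$ equals $\zeta_f\mathbf 1/\sqrt r+\sqrt{V_f^0}\,e_f$, where $e_f$ is a uniform unit vector orthogonal to $\mathbf 1$. Its entries are thus $O(1)$-subgaussian. The outsiders are independent standard Gaussian rows. So w.h.p. every entry of $X$ is at most $\Lambda$ in absolute value, except for the active entries of $W$. Their squares are at most $B+1$ by (1).

For an anchored set,
$$V_f(A_0\cup I)=V_f^0+\zeta_f^2+\sum_{i\in I}x_{if}^2-\frac1m\Big(\sqrt r\,\zeta_f+\sum_{i\in I}x_{if}\Big)^2. \tag{2}$$
By Cauchy–Schwarz, the entry bounds and (1), this lies in $[V_f^0,V_f^0+G]$.

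*Proof of (C3).* On an anchored set, the definition of $E$ now ranks the features strictly in three tiers: first $S_0$, then the active features, then the rest. By (1) and (2),
$$V_{(j,y)}(A(u))=\tau+2G+KB+\eta y\,\ell_j(u)+O(K\varepsilon). \tag{3}$$
If all $|\ell_j(u)|\ge1/2$, the $J$ smallest of these values are those with $y=-\operatorname{sign}\ell_j(u)$.

*Proof of (C1).* Sum (2) over $S_0$. Since $|I|=KB$ is fixed and $(\zeta,S_0)$ is tuned, we obtain
$$\begin{aligned}\Phi(A_0\cup I,S_0)&=\text{const}+\Big(1-\frac1m\Big)\sum_{i\in I}\Gamma_{ii}-\frac2m\sum_{\{i,i'\}\subseteq I}\Gamma_{ii'}-\frac{2\sqrt r}m\sum_{i\in I}\Gamma_{0i}\\&=\text{const}+q(I)+O(w\varepsilon).\end{aligned} \tag{4}$$
For $A(u)$ we have $\nu_k=Bu_k$. Adding (3) and (4) gives (C1) with error $O(K^8\varepsilon)=o(\eta)$.

*Proof of (C2).* Suppose first that $A'$ is anchored but is none of the sets $A(u)$. Then $|\nu_k|<B$ for some $k$. By (4), its cost on $S_0$ exceeds that of every $A(u)$ by at least $w^2/4-o(1)$. By (2), the active features can offset at most $JG=o(w^2)$.

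Now suppose that $A'$ is not anchored. With norms and inner products taken over $S(v)$,
$$\Phi(A',S(v))=\Big(1-\frac1m\Big)\sum_{i\in A'}\|x_i\|^2-\frac1m\sum_{i\ne i'\in A'}\langle x_i,x_{i'}\rangle. \tag{5}$$
The active features contribute at most $K^8=o(\sqrt s)$ to each squared norm and inner product. For the contribution of $S_0$, condition on $W$ and the anchor statistics. The conditional means are as follows.

- An outsider has mean squared norm $s_0$, and mean inner product zero with every other row.
- An anchor has mean squared norm $\sum_{f\in S_0}(V_f^0+\zeta_f^2)/r\le s_0-s/(3\sqrt m)\le s_0-2\Delta$.
- Two anchors have mean inner product $O(s\Lambda^2/m)=o(\sqrt s)$.
- An anchor and a row $i\in W$ have mean inner product $\Gamma_{0i}/\sqrt r=o(1)$.

W.h.p. all these quantities are within $O(\sqrt{s\log m})$ of their means. When no row of $W$ is involved, this follows from Bernstein's inequality and a union bound. An inner product with $i\in W$ is subgaussian with variance proxy $O(\Gamma_{ii})=O(s)$, which gives the same bound.

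Consequently, the squared norm of every anchor is at least $\Delta/2$ below the level $s_0-\Delta$, and that of every outsider is at least $\Delta/2$ above it. The rows of $W$ are within $O(K^{14})$ of this level. Pairs inside $W$ contribute $O(K^{28})$ in total to the last term of (5).

Let $t\ge1$ be the number of anchors missing from $A'$ plus the number of outsiders in $A'$. The sets $A'$ and $A(u)$ differ in at most $t+w$ rows, so (5) gives
$$\Phi(A',S(v))-\Phi(A(u),S(v))\ge\frac{t\Delta}3-O\big((t+w)\sqrt{s\log m}\big)>0 .$$
The last inequality holds because $w\le2K^7$ and $\Delta=K^8\sqrt s$. This proves (C2). A copy therefore exists w.h.p. under the planted law, and hence under the Gaussian law.

**Step 5: copies lie near almost every set.** Let $\mathcal A(X)$ be the family of sets that occur as $A(u^0)$ in some copy, and let $\pi(X)$ be its density among all $m$-sets.

Compare the planted law of $(X,A(u^0))$ with the law of a Gaussian matrix and an independent uniform $m$-set. By the probabilities of the conditioning events in Steps 1 and 3, the likelihood ratio is at most
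$$e^{O(K^6)}\,e^{m/K^{100}}\binom nm\Big/\binom Nr\le e^{2m/K^{100}},$$
where we used $\binom nm\le2n^{KB}\binom Nr$. So the planted probability that both $A(u^0)\in\mathcal A(X)$ and $\pi(X)<e^{-3m/K^{100}}$ hold is $o(1)$. By Step 4, $\pi(X)\ge e^{-3m/K^{100}}$ w.h.p. under the planted law, and hence under the Gaussian law.

Fix such an $X$, and let $Z$ be the swap distance from a uniform $m$-set to $\mathcal A(X)$. Expose the members of the set one at a time. Azuma's inequality gives
$$\pi(X)=\Pr[Z=0]\le\exp\big(-(\mathbb EZ)^2/(2m)\big).$$
Hence $\mathbb EZ=O(m/K^{50})=O(m^{1-\delta/5})$. By Markov's inequality, $Z\le m^{1-\delta/10}$ for all but an $o(1)$ fraction of the $m$-sets. ∎
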